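# Exact Binary Interaction Networks for Markov Random Fields

Claude

*Autonomous unpublished manuscript*

## Abstract

The binary expansion group intersection network (BEGIN) of Zhou and Zhang expresses one conditional independence statement exactly through covariances of binary interactions. We ask when the whole Markov property of a graph on $p$ bits is equivalent to the sparsity of a single network of interactions. If zero-probability cells are allowed, such a network exists if and only if the graph is chordal and is covered by two cliques. Among strictly positive distributions, the answer is very different. For large $p$, every graph of maximum degree at most $cp/\log p$ has such a network, where $c>0$ is an absolute constant. No triangulation is needed. For degree at most $p^{1-\varepsilon}$, with $\varepsilon>0$ fixed, the smallest network has $\Theta(2^{p/2})$ nodes. For degree at most $p^{1/4}-1$, one set of $2^{p/2+o(p)}$ interactions serves all graphs at once. The degree condition for existence is sharp up to a logarithmic factor, because complete bipartite graphs with at least two vertices on each side have no such network. The constructions rest on *keyed molecules*, which let many conditional independence statements share one inverse covariance matrix.

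## 1 Introduction

A nonsingular Gaussian vector is Markov with respect to a graph exactly when its precision matrix vanishes off that graph. One matrix thus certifies all of the model's conditional independences, whether or not the graph is chordal.

For binary data, Zhou and Zhang (2026) prove an analogue for a single statement $\mathbf A\perp\mathbf C\mid\mathbf B$. It holds exactly when a generalized Schur complement of an interaction covariance matrix is block diagonal, even if some cells have probability zero. They call the resulting graph BEGIN and propose using such graphs as molecules from which to assemble Markov random fields.

There is an obstacle to assembling molecules in one matrix. A partial covariance depends on every other node of the network, so the nodes of a second molecule generally destroy the zeros of the first. This paper studies when that obstacle can be overcome, and at what cost.

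The closest earlier result is due to Loh and Wainwright (2013). For a positive discrete graphical model, they show that the inverse covariance matrix of the clique statistics of a triangulation has zeros dictated by that triangulation. These zeros describe the triangulated graph, and in general they do not imply any Markov property; see Example 1. Their nodewise result avoids triangulation but uses a separate matrix for each vertex. Tao, Li, and Xue (2021) obtain an equivalence within symmetric Ising models, with an augmentation that depends on the pair being tested. Zheng et al. (2023) treat general positive distributions through a matrix built from log-probabilities rather than covariances. We seek one covariance matrix of fixed interactions, and an equivalence that does not presuppose the model.

This paper makes four contributions.

1. When arbitrary supports are allowed, we classify the graphs that have an exact network. They are the chordal graphs covered by two cliques (Theorem 2.2).
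2. For strictly positive distributions and large $p$, we construct exact networks for all graphs of degree at most $cp/\log p$ (Theorem 2.3). For degree at most $p^{1-\varepsilon}$ their size is optimal up to a factor depending only on $\varepsilon$, even among arbitrary real features (Theorem 2.4 and Corollary 2.5).
3. We show that the four-cycle, and some graphs of degree $\lceil p/2\rceil$ for every $p\ge4$, have no exact interaction network even under strict positivity (Theorem 2.6).
4. For strictly positive distributions, large $p$, and degree at most $p^{1/4}-1$, we show that the interactions can be chosen without knowing the graph (Theorem 3.1).

Thus the distribution-free form of BEGIN extends only slightly beyond one molecule, while its positive form extends to long cycles, large lattices, and large bounded-degree expanders. To our knowledge, these are the first exact descriptions of nonchordal binary graphical models by the zeros of one inverse covariance matrix of fixed features.

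Section 2 states the main results and introduces keyed molecules. Section 3 treats unknown graphs, and Section 4 discusses what remains open. All proofs are in the supplementary material that follows.

## Notation

Let $V=\{1,\dots,p\}$ with $p\ge2$, and let $\mathbf X\in\{\pm1\}^V$ have pmf $\pi$. We call $\pi$ *positive* if every cell has positive probability. For $S\subseteq V$, the subvector on $S$ is $\mathbf X_S$, its pmf is $\pi_S$, and the interaction on $S$ is $X_S=\prod_{v\in S}X_v$, with $X_\varnothing=1$. Thus $X_SX_T=X_{S\triangle T}$, where $\triangle$ is symmetric difference. Every function on the cube has a unique expansion $f=\sum_S\hat f(S)X_S$.

For a graph $G$ on $V$, let $N(v)$ be the set of neighbors of $v$, and let $N[I]$ consist of $I$ and all its neighbors. Put $d=d(G)=\max_v|N[v]|$, the maximum degree plus one. A *clique* is any set of pairwise adjacent vertices, possibly empty. A graph is *chordal* if it has no induced cycle of length four or more. We say that $\pi$ is *Markov* for $G$ if it has the global Markov property. The Moore–Penrose inverse of a matrix $\Sigma$ is $\Sigma^+$.

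## 2 Main Results

### 2.1 Characterization of the Markov Property by One Network

**Definition 2.1.** A *network* $(\mathcal F,H)$ consists of a family $\mathcal F$ of nonempty subsets of $V$ and an undirected graph $H$ with node set $\mathcal F$. Let $\Sigma$ be the covariance matrix of $(X_S)_{S\in\mathcal F}$. A *separation* is a partition $\mathcal F=\mathcal L\cup\mathcal B\cup\mathcal R$, with $\mathcal B$ possibly empty, such that $H$ has no edge between $\mathcal L$ and $\mathcal R$. A pmf *obeys* the network if every separation satisfies

$$
\Sigma[\mathcal L,\mathcal R]-\Sigma[\mathcal L,\mathcal B]\,\Sigma[\mathcal B,\mathcal B]^+\,\Sigma[\mathcal B,\mathcal R]=0. \tag{1}
$$

The network is *exact* for $G$ if the pmfs that obey it are precisely those that are Markov for $G$. It is *positively exact* if this holds among positive pmfs.

Equation (1) is the condition in Theorem 2.3(d) of Zhou and Zhang (2026). If $\pi$ is positive, then $\Omega=\Sigma^{-1}$ exists, and by block inversion $\pi$ obeys the network if and only if

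$$
\Omega[S,T]=0\quad\text{for all distinct }S,T\in\mathcal F\text{ that are nonadjacent in }H.
$$

The *clique network* of $G$ has the nonempty cliques as nodes, with $S$ and $T$ adjacent when $S\cup T$ is a clique. BEGIN corresponds to the clique network of a graph with two maximal cliques. Our first result determines how far its distribution-free equivalence extends.

**Theorem 2.2 (Arbitrary supports).** *The following statements are equivalent.*

- (a) *$G$ has an exact network.*
- (b) *$G$ is chordal and $V$ is a union of two cliques.*
- (c) *The clique network of $G$ is exact.*

Under positivity, neither condition in (b) is necessary.

**Theorem 2.3 (Sparse graphs).** *There is an absolute constant $\lambda_0$ with the following property. If $\lambda:=p/(d\log_2p)\ge\lambda_0$, then $G$ has a positively exact network with*

$$
|\mathcal F|\le p^{35/\log_2\lambda}\;2^{p/2}.
$$

The factor $2^{p/2}$ cannot be improved by using other features, or by using more of the covariance matrix than the zeros of its inverse.

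**Theorem 2.4 (Size lower bound).** *Let $\phi_1,\dots,\phi_m$ be real functions on $\{\pm1\}^V$. Suppose that, among positive pmfs, their means and covariances determine whether $\pi$ is Markov for $G$. Then*

$$
\binom{m+2}{2}>2^p-c(G),
$$

*where $c(G)\le p2^d$ is the number of cliques of $G$.*

**Corollary 2.5.** *Fix $\varepsilon\in(0,1)$. For all sufficiently large $p$ and every graph of maximum degree at most $p^{1-\varepsilon}$, the smallest positively exact network has between $2^{p/2}$ and $C_\varepsilon2^{p/2}$ nodes, where $C_\varepsilon$ depends only on $\varepsilon$.*

For comparison, the BEGIN molecule for a single statement $X_x\perp X_y\mid\mathbf X_{V\setminus\{x,y\}}$ has $3\cdot2^{p-2}-1$ nodes. Corollary 2.5 certifies all such statements of a sparse graph together with about the square root of that number. The order of the optimal size does not depend on treewidth.

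Some restriction on the graph is needed in Theorem 2.3.

**Theorem 2.6 (Obstruction).** *Suppose $G$ has nonadjacent pairs $\{x,y\}$ and $\{x',y'\}$ with*

$$
\bigl(N(x)\cap N(y)\bigr)\cup\bigl(N(x')\cap N(y')\bigr)=V.
$$

*Then $G$ has no positively exact network. In particular, the complete bipartite graph $K_{a,b}$ has none when $a,b\ge2$.*

For large $p$, the largest degree bound that guarantees a positively exact network therefore lies between $cp/\log p$ and $p/2$.

### 2.2 Examples

1. **Markov chains.** The clique network of the path $1-2-\cdots-p$ has nodes $X_j$ and $X_jX_{j+1}$, as in the chain example of Zhou and Zhang (2026). By Theorem 2.2 it is exact for $p\le4$, and no network is exact for $p\ge5$. For $p\ge5$ the clique network is not even positively exact: the pmf $2^{-p}(1+X_1X_3X_5/2)$ gives $\Sigma$ equal to the identity but is not a Markov chain. Long chains do have positively exact networks, with optimal size $\Theta(2^{p/2})$.

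2. **The four-cycle.** Zhou and Zhang describe this model by two molecules, $X_1\perp X_3\mid(X_2,X_4)$ and $X_2\perp X_4\mid(X_1,X_3)$. Since the four-cycle is $K_{2,2}$, Theorem 2.6 shows that no choice of interactions of these four bits merges them into one network.

3. **A nonchordal graph on six bits.** Start with the cycle $1-2-3-4-1$. Join a new vertex $5$ to $1$ and $4$, and a new vertex $6$ to $2$ and $3$. Let $\mathcal F$ consist of the 32 nonempty sets contained in one of
   $$
   \{1,2,4,5\},\qquad\{1,2,3,6\},\qquad\{3,5,6\},\qquad\{4,5,6\}.
   $$
   A positive pmf is Markov for this graph if and only if $\Omega[S,T]=0$ in both of the following cases:
   $$
   S\supseteq\{1,5\},\ T\not\subseteq\{1,2,4,5\};\qquad\quad S\supseteq\{2,6\},\ T\not\subseteq\{1,2,3,6\}.
   $$
   The chordless four-cycle is still present, but the factors $X_5$ and $X_6$ keep its two molecules apart.

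### 2.3 Keyed molecules

Example 3 illustrates the general device. Each statement receives a set of bits, its key, and only that statement's nodes may contain the whole key. Write $\mathcal F_0=\mathcal F\cup\{\varnothing\}$.

**Definition 2.7.** A *keyed molecule* in $\mathcal F$ consists of a vertex $x$, a *key* $I\ni x$, and sets $A,K,O\subseteq V$ with $I\cap A=\varnothing$, $I\cup A\subseteq K$ and $K\cap O=\varnothing$, such that:

- (K1) the members of $\mathcal F$ that contain $I$ are exactly the sets $I\cup L$ with $L\subseteq A$;
- (K2) every subset of $K$ that does not contain $I$ belongs to $\mathcal F_0$;
- (K3) every subset of $(K\cup O)\setminus(A\cup\{x\})$ belongs to $\mathcal F_0$.

Its *block* consists of the entries $\Omega[S,T]$ with $S\supseteq I$ and $T\not\subseteq K$.

**Lemma 2.8.** *Let $\pi$ be positive, and consider a keyed molecule in $\mathcal F$.*

- (a) *If $\mathbf X_I\perp\mathbf X_{V\setminus K}\mid\mathbf X_{K\setminus I}$, then its block vanishes. In particular, the block vanishes if $\pi$ is Markov for $G$ and $N[I]\subseteq K$.*
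- (b) *If its block vanishes, then $X_x\perp\mathbf X_O\mid\mathbf X_{K\setminus\{x\}}$.*

The lemma allows $\mathcal F$ to have any number of additional members, provided none contains $I$. This is what lets molecules coexist. Example 3 follows from the choices

$$
(I,K,O)=(\{1,5\},\{1,2,4,5\},\{3,6\})\quad\text{and}\quad(\{2,6\},\{1,2,3,6\},\{4,5\}),
$$

with $A=K\setminus I$ and $x$ ranging over $I$. Each of the seven nonedges joins some $I$ to its $O$, so part (b) yields the pairwise Markov property.

For $I=\{x\}$ and $A=\varnothing$, part (a) is the nodewise regression observation of Loh and Wainwright (2013), and it reflects the linearity studied by Brown, Zhang, and Meng (2025). In the proof of Theorem 2.3, the pairs $(I,V\setminus K)$ form a cross-intersecting system in the sense of Bollobás (1965). We obtain them with the random two-coloring argument of Erdős (1963).

## 3 One Set of Interactions for All Sparse Graphs

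In Theorem 2.3 the nodes depend on $G$. In the Gaussian theory, the matrix is fixed and only its zero pattern changes with the graph. This feature can also be recovered, with the same exponential rate of growth.

**Theorem 3.1.** *For all sufficiently large $p$ there is a family $\mathcal F_p$ of $2^{p/2+o(p)}$ nonempty subsets of $V$ with the following property. For every graph $G$ on $V$ with $d(G)\le p^{1/4}$, there is a graph $H_G$ such that $(\mathcal F_p,H_G)$ is positively exact for $G$.*

A positive pmf has a unique smallest graph for which it is Markov. By Theorem 3.1, the support of one fixed inverse covariance matrix decides whether that graph satisfies $d\le p^{1/4}$. If it does, the support also identifies it, as the smallest $G$ in the class for which $\pi$ obeys $(\mathcal F_p,H_G)$. No genericity assumption is involved. The exponent $p/2$ is optimal by Theorem 2.4.

## 4 Discussion

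Whether BEGIN molecules can be merged into one network depends on the supports that are allowed. When bits may be frozen, keys are unavailable, and the proof of Theorem 2.2 shows that every node must be a clique. Under positivity, distant bits can serve as keys, and sparsity takes the place of chordality.

Our results concern population covariances. The general constructions are probabilistic, and their constants are large. By Theorem 2.4, exact covariance certification of a sparse model needs exponentially many features, so a small network requires a restricted class of alternatives.

Three questions remain. The first is to close the logarithmic gap between Theorems 2.3 and 2.6. The second is whether the four-cycle stays impossible when interactions are replaced by arbitrary real features. The third is whether the family in Theorem 3.1 can have size $O(2^{p/2})$ when the degree is bounded.

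## Supplementary Material

We use the following standard facts; for (F1)–(F3), see Lauritzen (1996, Chapters 2 and 3).

- **(F1)** For positive $\pi$, the following are equivalent: $\pi$ is Markov for $G$; $X_x\perp X_y\mid\mathbf X_{V\setminus\{x,y\}}$ for every nonedge $\{x,y\}$; $\log\pi$ is a linear combination of the $X_S$ with $S$ a clique.
- **(F2)** Let $(A,B,C)$ partition the vertices of a graph, where $B$ is a clique and no edge joins $A$ to $C$. A distribution is Markov if and only if $A$ and $C$ are conditionally independent given $B$ and its marginals on $A\cup B$ and $B\cup C$ are Markov for the induced subgraphs. No density is required.
- **(F3)** A chordal graph that is not complete has such a partition with $A$ and $C$ nonempty.
- **(F4)** The left side of (1) is the cross-covariance of the residuals after affine regression on $\mathcal B$. For a possibly singular Gaussian vector, it vanishes exactly when $\mathcal L$ and $\mathcal R$ are conditionally independent given $\mathcal B$.

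For positive $\pi$ and any family $\mathcal E$ of subsets of $V$, the matrix $M_{\mathcal E}=(\mathbf E[X_SX_T])_{S,T\in\mathcal E}$ is positive definite. Put $\Gamma_{\mathcal E}=M_{\mathcal E}^{-1}$, and define the *dual function* of $S\in\mathcal E$ by

$$
\psi_S=\sum_{T\in\mathcal E}\Gamma_{\mathcal E}[S,T]\,X_T .
$$

It is the unique element of $\operatorname{span}\mathcal E:=\operatorname{span}\{X_T:T\in\mathcal E\}$ with $\mathbf E[\psi_SX_T]=1\{S=T\}$ for all $T\in\mathcal E$. By block inversion, $\Omega$ is the restriction of $\Gamma_{\mathcal F_0}$ to $\mathcal F$.

### S1 Proof of Lemma 2.8

Take dual functions in $\mathcal F_0$ and orthogonality in $L^2(\pi)$. Let $\mathcal W'$ be the span of the $\psi_S$ with $S\supseteq I$. It consists of the elements of $\operatorname{span}\mathcal F_0$ orthogonal to every $X_T$ with $T\in\mathcal F_0$ and $T\not\supseteq I$. By (K1), $\dim\mathcal W'=2^{|A|}$. The block vanishes exactly when every element of $\mathcal W'$ is a function of $\mathbf X_K$.

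For a function $h$ of $\mathbf X_{K\setminus I}$, put

$$
\varphi_h=\frac{X_I\,h}{\pi_K(\mathbf X_K)}.
$$

These are exactly the functions $\varphi$ of $\mathbf X_K$ orthogonal to all $X_T$ with $T\subseteq K$ and $T\not\supseteq I$. Indeed, that orthogonality says that the expansion of $\pi_K\varphi$ involves only supersets of $I$.

Let $w>0$ be the function of $\mathbf X_{K\setminus I}$ obtained by averaging $1/\pi_K$ uniformly over the coordinates in $I$. The terms of the expansion of $\varphi_h$ indexed by supersets of $I$ sum to $X_Ihw$. By (K1) and (K2), $\varphi_h$ therefore lies in $\operatorname{span}\mathcal F_0$ if and only if $hw$ is a function of $\mathbf X_A$. These $\varphi_h$ form a space $\mathcal W$ of dimension $2^{|A|}$.

By (K2), any element of $\mathcal W'$ that is a function of $\mathbf X_K$ lies in $\mathcal W$. Since the dimensions agree,

$$
\text{the block vanishes}\iff\mathcal W'\subseteq\mathcal W\iff\mathcal W\subseteq\mathcal W'. \tag{2}
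$$

For $z\in\{\pm1\}^K$, write $z_S=\prod_{v\in S}z_v$ and $e_D(z)=\mathbf E[X_D\mid\mathbf X_K=z]$. For every $T\subseteq V$,

$$
\mathbf E[\varphi_hX_T]=\sum_z z_I\,z_{T\cap K}\,h(z)\,e_{T\setminus K}(z). \tag{3}
$$

(a) Let $T\not\supseteq I$ and choose $v\in I\setminus T$. By hypothesis, $e_{T\setminus K}$ does not depend on $z_v$. Hence $z_I$ is the only factor in (3) that depends on $z_v$, and the sum is zero. Thus $\mathcal W\subseteq\mathcal W'$, and (2) applies.

(b) Let $L\subseteq A$, $L'\subseteq K\setminus(A\cup\{x\})$ and $D\subseteq O$. Take $h=X_L/w$ and $T=L'\cup D$. Then $\varphi_h\in\mathcal W\subseteq\mathcal W'$. Also $T\in\mathcal F_0$ by (K3), and $x\notin T$. So (3) vanishes, which means that the coefficient of $e_D/w$ at $I\triangle L\triangle L'$ is zero.

As $L$ and $L'$ vary, this index runs through all subsets of $K$ that contain $x$. Hence $e_D/w$ does not depend on $z_x$. Neither does $w$, so neither does $e_D$. The functions $e_D$ with $D\subseteq O$ determine the conditional law of $\mathbf X_O$ given $\mathbf X_K$, which proves (b). ∎

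### S2 Proof of Theorem 2.3

We certify the vertices in order. Once some vertices are certified, later molecules can omit most of them, and this makes the sizes summable.

Throughout, $\lambda_0$ is sufficiently large. Since $p\ge\lambda$, so is $p$. Put

$$
k=\lceil8\log_2p\rceil,\qquad r=8k,\qquad k_0=\left\lceil\frac{30\log_2p}{\log_2\lambda}\right\rceil.
$$

Then $30\le k_0\le k$ and $rd\le72p/\lambda$.

Suppose $t\ge k_0$ vertices are drawn in succession, each uniformly from a pool of at least $p/2$ vertices that may depend on earlier draws. For any fixed $Z$ with $|Z|\le rd$,

$$
\mathbf P(\text{at least }t/2\text{ draws lie in }Z)\le2^t(144/\lambda)^{t/2}\le\lambda^{-t/4}\le p^{-7}. \tag{4}
$$

**Step 1: ordering.** Draw $r$ vertices, each outside the closed neighborhoods of the earlier ones. They form a set $R$ with no internal edge. By (4) and a union bound, we can fix $R$ so that $|N[x]\cap R|\le r/2$ for every $x$. Relabel the vertices so that $R=\{1,\dots,r\}$.

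**Step 2: keys.** We use at most $p^2$ molecules, indexed by $j$. There is one for each vertex $x$, and one for each nonadjacent pair $(x,y)$ with $x<y$. In both cases the distinguished vertex is $x_j=x$. The key $I_j$ consists of $x$ and $k_j$ further distinct vertices, drawn uniformly at random as follows.

- For $j=x$, take $k_j=\min\{k,\,k_0+\lfloor x/4\rfloor\}$ and draw outside $N[R]$.
- For $j=(x,y)$, take $k_j=k$ and draw outside $N[y]$. Then $y\notin N[I_j]$.

Different keys are drawn independently, and $|N[I_j]|\le rd$. By (4) and a union bound over at most $p^4$ pairs, we can fix the keys so that

$$
|I_i\setminus N[I_j]|\ge k_i/2\qquad\text{for all }i\ne j. \tag{5}
$$

**Step 3: splits.** Each molecule has a ground set $U_j$, which we split into $K_j$ and $O_j$ with $|K_j|=\lceil|U_j|/2\rceil$. We treat the vertex molecules first and then the pair molecules, taking

$$
U_x=N[I_x]\cup\{v:v\ge\min(x,r+1)\},\qquad U_{(x,y)}=K_x\cup N[I_{(x,y)}]\cup\{y\}.
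$$

Every ground set has at least $p/3$ elements. Since $N[I_x]\cap R=N[x]\cap R$, we also have

$$
|U_x|=p-x+1\ \ (x\le r),\qquad |U_x|\le p-4k\ \ (x>r),\qquad |U_{(x,y)}|\le2p/3. \tag{6}
$$

We require $N[I_j]\subseteq K_j$, and $y\in O_j$ when $j=(x,y)$. Call the other vertices of $U_j$ *free*, and choose the split uniformly subject to these requirements. At most $rd+1\le|U_j|/5$ vertices are not free, so each side receives at most two thirds of the free vertices.

Let $i\ne j$. If $I_i\subseteq K_j$ or $I_i\subseteq I_j\cup O_j$, then $I_i\subseteq U_j$ and all free vertices of $I_i$ lie on one side. By (5) there are then at least $k_i/2-1$ of them. This event therefore has probability at most $2(2/3)^{k_i/2-1}=3(2/3)^{k_i/2}$. Each value below $k$ is taken by at most four of the $k_i$, so

$$
\sum_i3(2/3)^{k_i/2}\le3p^2(2/3)^{4\log_2p}+12\sum_{t\ge30}(2/3)^{t/2}<1.
$$

We can thus fix each split so that

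$$
I_i\not\subseteq K_j\quad\text{and}\quad I_i\not\subseteq I_j\cup O_j\qquad\text{for all }i\ne j. \tag{7}
$$

**Step 4: the network.** Let $\mathcal F_0$ consist of all subsets of the sets $K_j$ and $(I_j\cup O_j)\setminus\{x_j\}$. Put $A_j=K_j\setminus I_j$. Conditions (K2) and (K3) hold by construction, and (K1) follows from (7). Let two nodes be nonadjacent in $H$ exactly when, in some order, they index an entry of one of the blocks. Since $N[I_j]\subseteq K_j$, Lemma 2.8(a) shows that every positive Markov pmf obeys $(\mathcal F,H)$.

**Step 5: the converse.** Let a positive $\pi$ obey the network. By Lemma 2.8(b),

$$
X_{x_j}\perp\mathbf X_{O_j}\mid\mathbf X_{K_j\setminus\{x_j\}}\qquad\text{for every }j. \tag{8}
$$

Put $\mu_x=\mathbf E[X_x\mid\mathbf X_{V\setminus\{x\}}]$. The statement $X_x\perp X_y\mid\mathbf X_{V\setminus\{x,y\}}$ holds exactly when $\mu_x$ does not depend on coordinate $y$, and it is symmetric in $x$ and $y$. We prove it for all nonneighbors $y$ of $x$, by induction on $x$.

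The case $y<x$ follows from the induction hypothesis and symmetry. Every vertex outside $U_x$ is a nonneighbor smaller than $x$. Hence $\mu_x$ is a function of $\mathbf X_{U_x\setminus\{x\}}$, and so it equals $\mathbf E[X_x\mid\mathbf X_{U_x\setminus\{x\}}]$. By (8) with $j=x$, it is a function of $\mathbf X_{K_x\setminus\{x\}}$.

Now let $y>x$ be a nonneighbor. Since $K_x\subseteq U_{(x,y)}$, we have $\mu_x=\mathbf E[X_x\mid\mathbf X_{U_{(x,y)}\setminus\{x\}}]$. By (8) with $j=(x,y)$, this does not depend on coordinate $y$. The induction is complete, and $\pi$ is Markov by (F1).

**Step 6: size.** Molecule $j$ contributes at most $2^{|K_j|}+2^{|O_j|+k_j}\le2^{|U_j|/2+k_j+1}$ sets. By (6),

$$
|\mathcal F|\le2^{p/2+k_0+3/2}\sum_{x\ge1}2^{-x/4}+p\,2^{p/2-k+1}+p^2\,2^{p/3+k+1}\le(15\cdot2^{k_0}+2)\,2^{p/2}.
$$

This is at most $2^{k_0+4}\,2^{p/2}$. Since $\lambda\le p$, we have $k_0+4\le35\log_2p/\log_2\lambda$, which gives the stated bound. ∎

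### S3 Proofs of Theorem 2.4 and Corollary 2.5

Consider the functions $1$, $\phi_i$, $\phi_i\phi_j$ for $i\le j$, and $X_S$ for nonempty cliques $S$. There are at most $\binom{m+2}2+c(G)-1$ of them. If the asserted inequality fails, some function $g\ne0$ is orthogonal to all of them under the uniform distribution.

For small $\epsilon>0$, the pmf $\pi=2^{-p}(1+\epsilon g)$ is positive, and it gives the $\phi_i$ the same means and covariances as the uniform pmf. The uniform pmf is Markov, so $\pi$ is Markov too. By (F1), $\log(1+\epsilon g)$ is a combination of clique interactions. Hence

$$
\sum_z g(z)\log\bigl(1+\epsilon g(z)\bigr)=0.
$$

Every term with $g(z)\ne0$ is positive, which is a contradiction. Finally, each clique lies in some $N[v]$, so $c(G)\le p2^d$.

In the setting of the corollary, $p2^d=o(2^p)$, so $m\ge(\sqrt2-o(1))2^{p/2}$. For large $p$ we also have $\lambda\ge p^{\varepsilon/2}$, and Theorem 2.3 applies with $C_\varepsilon=2^{70/\varepsilon}$. ∎

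### S4 Proof of Theorem 2.6

Each nonedge forces $\mathcal F_0$ to contain one coset of an interaction group and to avoid another.

**Lemma S.1.** *Let $(\mathcal F,H)$ be positively exact for $G$, and let $\{x,y\}$ be a nonedge. There is a set $P\subseteq V$ such that, for every $B\subseteq N(x)\cap N(y)$,*

$$
P\triangle B\in\mathcal F_0\qquad\text{and}\qquad P\triangle B\triangle\{x,y\}\notin\mathcal F_0 .
$$

*Proof.* The pmf $2^{-p}(1+X_xX_y/2)$ is not Markov. Under it, $M_{\mathcal F_0}$ is block diagonal, with each block contained in a pair $\{S,S\triangle\{x,y\}\}$. Hence $H$ has nonadjacent nodes $S,T$ with $S\triangle T=\{x,y\}$.

Take $P=S\triangle\{x\}$ or $P=S\triangle\{y\}$, and put $\mathcal E=\{D\triangle P:D\in\mathcal F_0\}$. This translation preserves second moments and sends the pair $S,T$ to the pair $\{x\},\{y\}$. Writing $x,y$ for these singletons, we get

$$
\Gamma_{\mathcal E}[x,y]=0\qquad\text{for every positive Markov }\pi. \tag{9}
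$$

For $B\subseteq N(x)\cap N(y)$, let $B^+=B\cup\{x,y\}$, and let $\mathcal E_B$ consist of the members of $\mathcal E$ contained in $B^+$. If the function $\pi$ depends only on the coordinates in $B^+$, then $M_{\mathcal E}$ has no nonzero entry between $\mathcal E_B$ and its complement. For such $\pi$, (9) holds with $\mathcal E_B$ in place of $\mathcal E$. We show by induction on $|B|$ that $B\in\mathcal E$ and $B^+\notin\mathcal E$.

For $B=\varnothing$, let all bits be independent, with $X_x,X_y$ of mean $1/2$ and the others fair. If $\mathcal E$ contains neither $\varnothing$ nor $\{x,y\}$, the entry in (9) is $-4/15$. If it contains both, the entry is $4/9$. So it contains exactly one. The two choices of $P$ interchange these sets, and we choose $P$ so that $\varnothing\in\mathcal E$.

Now let $B\ne\varnothing$, and assume the claim for its proper subsets. Put

$$
u=\epsilon\prod_{v\in B}(2+X_v),\qquad\theta=-\tfrac12\log u,\qquad\pi\propto\exp\{\theta\,(X_x+X_y)\}.
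$$

Since $\theta$ is affine in $\mathbf X_B$, this pmf is Markov by (F1). Given $\mathbf X_B$, the bits $X_x$ and $X_y$ are independent with common mean $\mu=(1-u)/(1+u)=1-2u+O(\epsilon^2)$. Fix $\epsilon>0$ so small that $\hat\mu(D)\ne0$ for all $D\subseteq B$.

The pmf is constant on the event $X_x\ne X_y$. With $\mathbf E_0$ denoting uniform expectation, there is therefore $\kappa>0$ such that

$$
\mathbf E[(1-X_xX_y)\,h]=\kappa\,\mathbf E_0[(1-X_xX_y)\,h]\qquad\text{for every function }h. \tag{10}
$$

For a function $h$ of $\mathbf X_B$, this reads $\mathbf E[(1-\mu^2)h]=\kappa\,\mathbf E_0h$. Put $f=X_x-\mu$ and $g=X_y-\mu$. Conditioning on $\mathbf X_B$ gives, for $D\subseteq B$,

$$
\begin{gathered}
\mathbf E[fX_D]=\mathbf E[fX_yX_D]=0,\\
\mathbf E[fX_xX_D]=\kappa\,1\{D=\varnothing\},\qquad\mathbf E[fX_xX_yX_D]=\kappa\,\hat\mu(D).
\end{gathered} \tag{11}
$$

The same holds for $g$ with $x$ and $y$ interchanged.

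Let $\mathcal D=(\mathcal E_B\cup\{B\})\setminus\{B^+\}$. By induction, $\mathcal D$ contains every subset of $B$ and no superset of $\{x,y\}$. By (11), the dual functions of $x$ and $y$ in $\mathcal D$ are $f/\kappa$ and $g/\kappa$. Thus

$$
\Gamma_{\mathcal D}[x,y]=0,\qquad\Gamma_{\mathcal D}[x,B]=\Gamma_{\mathcal D}[y,B]=-\hat\mu(B)/\kappa.
$$

We exclude the three ways in which $\mathcal E_B$ can differ from $\mathcal D$.

*Case 1: neither $B$ nor $B^+$ is in $\mathcal E$.* Then $\mathcal E_B=\mathcal D\setminus\{B\}$. The formula for deleting an index gives

$$
\Gamma_{\mathcal E_B}[x,y]=\Gamma_{\mathcal D}[x,y]-\frac{\Gamma_{\mathcal D}[x,B]\,\Gamma_{\mathcal D}[y,B]}{\Gamma_{\mathcal D}[B,B]}\ne0,
$$

contrary to (9).

*Case 2: both are in $\mathcal E$.* Then $\mathcal E_B=\mathcal D\cup\{B^+\}$. Let $\sigma>0$ be the $L^2(\pi)$ distance from $X_{B^+}$ to $\operatorname{span}\mathcal D$. The formula for adding an index, together with (11), gives

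$$
\Gamma_{\mathcal E_B}[x,y]=\Gamma_{\mathcal D}[x,y]+\frac{\mathbf E[fX_{B^+}]\,\mathbf E[gX_{B^+}]}{\kappa^2\sigma^2}=\frac{\hat\mu(B)^2}{\sigma^2}\ne0,
$$

again contrary to (9).

*Case 3: $B\notin\mathcal E$ and $B^+\in\mathcal E$.* Put $\delta=\hat\mu(B)X_B(1-X_xX_y)$. Adding $\delta$ cancels the $X_B$ term of $f$ and of $g$, so $f+\delta$ and $g+\delta$ lie in $\operatorname{span}\mathcal E_B$. By (10),

$$
\mathbf E[\delta X_D]=\kappa\,\hat\mu(B)\bigl(1\{D=B\}-1\{D=B^+\}\bigr)\qquad(D\subseteq B^+).
$$

Together with (11), this shows that $(f+\delta)/\kappa$ and $(g+\delta)/\kappa$ are the dual functions of $x$ and $y$ in $\mathcal E_B$.

Choose $v\in B$. The pmf proportional to $e^{tX_v}\pi$ is Markov for every real $t$. By (9), the $(x,y)$ entry of the inverse of $\bigl(\mathbf E[e^{tX_v}X_DX_{D'}]\bigr)_{D,D'\in\mathcal E_B}$ vanishes for all $t$. Differentiating at $t=0$ gives

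$$
\mathbf E[X_v(f+\delta)(g+\delta)]=0.
$$

We now evaluate this expectation. Conditional independence gives $\mathbf E[X_vfg]=0$. Since $\delta^2=2\hat\mu(B)^2(1-X_xX_y)$, equation (10) gives $\mathbf E[X_v\delta^2]=0$. Wherever $\delta\ne0$ we have $f+g=-2\mu$. Using (10) once more,

$$
\mathbf E[X_v(f+\delta)(g+\delta)]=-2\,\mathbf E[X_v\delta\mu]=-2\kappa\,\hat\mu(B)\,\hat\mu(B\setminus\{v\})\ne0.
$$

This contradiction completes the induction. ∎

To prove Theorem 2.6, let $P$ and $P'$ be the sets that Lemma S.1 gives for the two nonedges. The two common neighborhoods cover $V$, so we can write

$$
P\triangle P'\triangle\{x',y'\}=B\triangle B'
$$

with $B\subseteq N(x)\cap N(y)$ and $B'\subseteq N(x')\cap N(y')$. The set $P\triangle B=P'\triangle B'\triangle\{x',y'\}$ then lies both inside and outside $\mathcal F_0$, which is impossible. For $K_{a,b}$, take one pair from each side. ∎

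### S5 Proof of Theorem 2.2

Clearly (c) implies (a).

**(a) implies (b).** Let $(\mathcal F,H)$ be exact, and let $\{x,y\}$ be a nonedge. Divide $\mathcal F$ into classes $\mathcal F^{\varnothing},\mathcal F^x,\mathcal F^y,\mathcal F^{xy}$ according to the intersection of a node with $\{x,y\}$. We consider pmfs under which all bits other than $X_x,X_y$ equal $1$. The interactions in the four classes then equal $1$, $X_x$, $X_y$ and $X_xX_y$, respectively.

First let $X_x,X_y$ be independent and fair. This pmf is Markov. If $\mathcal F^x$ split into two nonempty parts with no edge between them, take these as $\mathcal L$ and $\mathcal R$. All entries on the left of (1) would then equal $1$. So $\mathcal F^x$ is empty or induces a connected subgraph of $H$, and the same holds for $\mathcal F^y$.

Next let $X_x=X_y$ be fair. This pmf is not Markov, so (1) fails for some separation. Every node in $\mathcal F^x\cup\mathcal F^y$ now equals $X_x$, and all other nodes are constant. Hence $\mathcal F^x\cup\mathcal F^y$ meets both $\mathcal L$ and $\mathcal R$ and avoids $\mathcal B$, so it is disconnected. It follows that $\mathcal F^x$ and $\mathcal F^y$ are nonempty and that no edge joins them.

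Finally let $X_x,X_y$ be independent with mean $1/2$, and take $\mathcal L=\mathcal F^x$ and $\mathcal R=\mathcal F^y$. If $\mathcal F^{xy}$ were nonempty, the entries on the left of (1) would equal

$$
-\frac{\operatorname{Cov}(X_x,X_xX_y)\operatorname{Cov}(X_y,X_xX_y)}{\operatorname{Var}(X_xX_y)}=-\frac3{20}.
$$

This pmf is Markov, so $\mathcal F^{xy}$ is empty. Since the nonedge was arbitrary, every member of $\mathcal F$ is a clique.

If $G$ is complete, (b) holds. Otherwise, the pmf $2^{-p}(1+X_V/2)$ is not Markov by (F1), so under it $M_{\mathcal F_0}$ is not the identity. Thus $V=S\triangle T$ for some $S,T\in\mathcal F_0$, and $V$ is a union of two cliques.

A clique contains at most two vertices of an induced cycle of length at least four. So any such cycle has length exactly four, say $x-a-y-b-x$. Apply Lemma S.1 to $\{x,y\}$ with $B=\{a,b\}\setminus P$. It gives a member $P\triangle B$ of $\mathcal F$ containing the nonedge $\{a,b\}$, which is impossible. Hence $G$ is chordal.

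**(b) implies (c).** Consider a partition $(A,B,C)$ of $V$ as in (F2). Let $\mathcal L$ and $\mathcal R$ be the cliques meeting $A$ and $C$, respectively, and let $\mathcal B$ be the nonempty subsets of $B$. This is a separation of the clique network, and $\mathcal B$ is complete in $H$. The interactions in $\mathcal B$, together with $1$, span all functions of $\mathbf X_B$. By (F4), the $(S,T)$ entry on the left of (1) is therefore

$$
\mathbf E\bigl[\operatorname{Cov}(X_S,X_T\mid\mathbf X_B)\bigr]. \tag{12}
$$

We first show, by induction on the number of vertices, that a Markov pmf of any chordal graph obeys its clique network. Let $\mathbf Z$ be a Gaussian vector with covariance $\Sigma$. By (F4), the claim is that $\mathbf Z$ is Markov for $H$. If $G$ is complete, then so is $H$, and there is nothing to prove.

Otherwise take a partition from (F3). Then (12) vanishes, so $\mathbf Z_{\mathcal L}\perp\mathbf Z_{\mathcal R}\mid\mathbf Z_{\mathcal B}$. The subgraphs of $H$ on $\mathcal L\cup\mathcal B$ and $\mathcal B\cup\mathcal R$ are the clique networks of the subgraphs of $G$ on $A\cup B$ and $B\cup C$. By (F2) for $G$ and induction, the corresponding marginals of $\mathbf Z$ are Markov. Now (F2) for $H$ proves the claim.

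Conversely, let $\pi$ obey the clique network, and partition $V$ into cliques $V_1,V_2$. It suffices to prove $\mathbf X_A\perp\mathbf X_C\mid\mathbf X_B$ when $(A,C)$ is an inclusion-maximal pair of disjoint nonempty sets with no edge between them and $B=V\setminus(A\cup C)$. All other separation statements follow from these by the decomposition and weak union rules for conditional independence. After interchanging $A$ and $C$ if necessary, $A\subseteq V_1$ and $C\subseteq V_2$.

The set $B$ is a clique. To see this, suppose $a\in B\cap V_1$ and $c\in B\cap V_2$ are nonadjacent. By maximality, $a$ has a neighbor $c'\in C$ and $c$ has a neighbor $a'\in A$. Then $a-c'-c-a'-a$ is an induced four-cycle, contrary to chordality.

So (12) applies and vanishes. For nonempty $A'\subseteq A$ and $C'\subseteq C$, and any $D\subseteq B$, use the cliques $S=A'\cup(D\cap V_1)$ and $T=C'\cup(D\cap V_2)$. This gives

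$$
\mathbf E\bigl[X_D\operatorname{Cov}(X_{A'},X_{C'}\mid\mathbf X_B)\bigr]=0.
$$

The $X_D$ span all functions of $\mathbf X_B$, so each conditional covariance is zero almost surely. Hence $\mathbf X_A\perp\mathbf X_C\mid\mathbf X_B$. ∎

### S6 Proof of Theorem 3.1

We prepare many random candidate molecules for each pair of vertices and show that no sparse graph spoils all of them.

Put $n=p^2$ and $q=p^{-1/3}$. For each pair $x<y$, perform $n$ trials, with all trials independent. In trial $j$, put $x$ in $I_j$. Independently for each $v\notin\{x,y\}$, put $v$ in $I_j$ with probability $q$, in $A_j$ with probability $1/2$, and in neither set otherwise. There are at most $p^4$ trials in total.

We claim that the following three properties hold with probability tending to one.

- (E1) For every $j$, we have $\tfrac12p^{2/3}\le|I_j|\le2p^{2/3}$ and $\bigl||A_j|-p/2\bigr|\le p^{2/3}$.
- (E2) For all $i\ne j$, we have $I_i\cap A_j\ne\varnothing$ and $I_i\not\subseteq I_j\cup A_j$.
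- (E3) For every $G$ with $d\le p^{1/4}$ and every nonadjacent pair $x<y$, some trial $j$ of that pair satisfies $y\notin N[I_j]$ and $I_i\not\subseteq N[I_j]\cup A_j$ for all $i\ne j$.

Property (E1) follows from Chernoff bounds. For each requirement in (E2), at least $p-4$ vertices independently certify it with probability at least $q/3$ each. So (E2) fails with probability at most $2p^8e^{-q(p-4)/3}\to0$.

**Proof of (E3).** Fix $G$ and a nonadjacent pair $x<y$. A trial of this pair has $y\in N[I_j]$ with probability at most $qd\le p^{-1/12}$. The probability that this happens in at least $n/2$ trials is at most

$$
2^np^{-n/24}. \tag{13}
$$

Next fix a set $Z$ with $|Z|\ge\frac12p^{2/3}$. Greedily choose vertices of $Z\setminus N[x]$ with pairwise disjoint closed neighborhoods. Each choice excludes at most $d^2\le p^{1/2}$ vertices, so for large $p$ we obtain at least $p^{1/6}/3$ of them. For these vertices $v$, the events $v\in N[I_j]\cup A_j$ are independent, and each has probability at most $1/2+qd\le2/3$. Hence

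$$
\mathbf P\bigl(Z\subseteq N[I_j]\cup A_j\bigr)\le\eta:=(2/3)^{p^{1/6}/3}. \tag{14}
$$

Call $i\ne j$ a *witness* for $j$ if $I_i\subseteq N[I_j]\cup A_j$ and $|I_i|\ge\frac12p^{2/3}$. Suppose at least $n/2$ trials of our pair have witnesses, and choose one witness for each. Then some set $J$ of $\lceil n/8\rceil$ of these trials has all its chosen witnesses outside $J$. Indeed, mark every trial independently with probability $1/2$, and keep the marked trials whose chosen witness is unmarked. On average at least $n/8$ are kept.

There are at most $2^n(p^4)^{|J|}$ choices of $J$ and its witnesses. For each choice, condition on all trials outside $J$. The trials in $J$ remain independent, and (14) applies to each. So the probability that at least $n/2$ trials of the pair have witnesses is at most

$$
2^n(p^4\eta)^{n/8}. \tag{15}
$$

If (E1) holds and (E3) fails for this graph and pair, then one of the events bounded in (13) and (15) occurs. There are at most $2^n$ choices of graph and pair, and both bounds still tend to zero after multiplication by $2^n$. This proves the claim.

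**The family.** Fix trials satisfying (E1)–(E3). Call a set *keyless* if it contains no $I_j$. Let $\mathcal F_p\cup\{\varnothing\}$ consist of

- all sets $I_j\cup L$ with $L\subseteq A_j$;
- all keyless sets $T$ such that, for some $j$, either $T\cap A_j=\varnothing$ or $|T\setminus A_j|\le2p^{11/12}$.

This family does not depend on $G$. By (E1),

$$
|\mathcal F_p|\le3p^4\,2^{p/2+p^{2/3}}(p+1)^{2p^{11/12}}=2^{p/2+o(p)}.
$$

**The molecules.** Given $G$ and a nonadjacent pair $x<y$, take the trial $j$ from (E3) and put

$$
I=I_j,\qquad A=A_j,\qquad K=N[I_j]\cup A_j,\qquad O=V\setminus K.
$$

Then $y\in O$. We check the three conditions of Definition 2.7.

- (K1) holds because, by (E2), $I_j\not\subseteq I_i\cup A_i$ for all $i\ne j$.
- For (K2), a subset of $K$ that does not contain $I_j$ is keyless by (E3). It has at most $|N[I_j]|\le2p^{11/12}$ elements outside $A_j$.
- For (K3), a subset of $V\setminus(A_j\cup\{x\})$ is disjoint from $A_j$. It does not contain $I_j$ because it omits $x$, and it contains no other key by (E2).

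Let the nonedges of $H_G$ be the pairs indexing the blocks of these molecules. By Lemma 2.8(a), every positive Markov pmf obeys $(\mathcal F_p,H_G)$. Conversely, if a positive pmf obeys it, Lemma 2.8(b) and weak union give $X_x\perp X_y\mid\mathbf X_{V\setminus\{x,y\}}$ for every nonedge of $G$. By (F1), the pmf is Markov for $G$. ∎

## References

Bollobás, B. (1965). On generalized graphs. *Acta Mathematica Academiae Scientiarum Hungaricae* 16, 447–452.

Brown, B., K. Zhang, and X.-L. Meng (2025). BELIEF in dependence: Leveraging atomic linearity in data bits for rethinking generalized linear models. *The Annals of Statistics* 53(3), 1068–1094.

Erdős, P. (1963). On a combinatorial problem. *Nordisk Matematisk Tidskrift* 11, 5–10.

Lauritzen, S. L. (1996). *Graphical Models*. Clarendon Press.

Loh, P.-L. and M. J. Wainwright (2013). Structure estimation for discrete graphical models: Generalized covariance matrices and their inverses. *The Annals of Statistics* 41(6), 3022–3049.

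Tao, J., B. Li, and L. Xue (2021). An additive graphical model for discrete data. arXiv:2112.14674.

Zheng, Y., I. Ng, Y. Fan, and K. Zhang (2023). Generalized precision matrix for scalable estimation of nonparametric Markov networks. *International Conference on Learning Representations*. arXiv:2305.11379.

Zhou, S. and K. Zhang (2026). Binary expansion group intersection network. arXiv:2603.24763.
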